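# Factoring resolvents of analytic Lipschitz equilibrium problems in ℝᵈ into max{d, 3} minimization steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an unconstrained monotone equilibrium problem in $\mathbb R^d$, $d\ge2$, whose operator is Lipschitz and real analytic. We show that on each bounded set its resolvent is exactly a composition of $\max\{d,3\}$ gradients of smooth strongly convex functions on the same space, and that this number cannot be lowered. For a strongly monotone problem and a large parameter, the factors can be taken to be proximal mappings of convex functions. For $C^\infty$ operators, $3d+4$ gradient factors suffice. Nonlinear versions of Ballantine's theorem on products of positive definite matrices are also obtained.

**Key words:** equilibrium problem, resolvent, proximal mapping, convex gradient, factorization

## 1. Introduction and preliminaries

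In this paper $H=\mathbb R^d$ with $d\ge2$, "smooth" means $C^\infty$, and a product of mappings is their composition. Positive definite matrices are understood to be symmetric. Let $\phi:H\times H\to\mathbb R$ be smooth and convex in its second variable, with $\phi(x,x)=0$ and $\phi(x,y)+\phi(y,x)\le0$. The equilibrium problem asks for $x_*\in H$ such that
$$\phi(x_*,y)\ge0,\qquad\forall y\in H.\tag{1.1}$$
Proximal methods for (1.1), such as the viscosity schemes of [14, 15], evaluate the resolvent $T_r$ at every iteration. Here $r>0$, and $T_rx$ is the unique $z$ with
$$\phi(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in H$$
(see [5, 9]). The operator $Ax=\nabla_y\phi(x,y)|_{y=x}$ is monotone, and $T_r=(I+rA)^{-1}$. Every smooth monotone $A$ arises in this way, from $\phi(x,y)=\langle Ax,y-x\rangle$.

**Special examples of problem (1.1)**

(1) *Minimization.* If $\phi(x,y)=g(y)-g(x)$ with $g$ convex, then $A=\nabla g$ and $T_r$ is the proximal mapping of $rg$.

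(2) *Saddle points.* A convex-concave function $L(x,p)$ gives $A=(\nabla_xL,-\nabla_pL)$.

(3) *Nash equilibria.* A monotone game with costs $g_i$ gives $A=(\nabla_{x_i}g_i)_i$.

(4) *Fixed points.* A nonexpansive mapping $T$ gives $A=I-T$.

The paper [14] sets out to carry the proximal method from the first example to the others. This suggests a question about the method itself. Can one proximal step for (1.1) be replaced exactly by a fixed succession of minimizations in the same variables, and how many are needed?

We call $S:H\to H$ a *minimization step*, or simply a *step*, if $S=\nabla\Phi$ with $\Phi$ smooth and $aI\le D^2\Phi\le bI$ for some $0<a\le b$. Then
$$Sx=\operatorname*{argmin}_{y\in H}\{g(y)+\tfrac12|y-x|^2\},\qquad g=\Phi^*-\tfrac12|\cdot|^2,$$
and the function being minimized is strongly convex. If $b<1$, then $g$ itself is strongly convex, and we call $S$ a *proximal step*. The identity is a step. If $S$ is a step, so are $S^{-1}=\nabla\Phi^*$ and $x\mapsto\lambda S(\lambda'x+p)+q$ for $\lambda,\lambda'>0$.

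For linear mappings, Ballantine [4] showed that five factors suffice in every dimension. Abdelgalil and Georgiou [1] study such products as compositions of optimal transport maps. Brenier's polar factorization [6] is nonlinear, but only one of its two factors is a gradient. Agrachev and Caponigro [2] factor diffeomorphisms into flows, but they multiply the vector fields by arbitrary functions, which destroys the gradient structure.

More is known if variables may be added. Every Lipschitz mapping is a block of a Lipschitz gradient on a product space, restricted to a subspace [3]. Residual networks built from gradient steps and affine nonexpansive maps that may change the dimension approximate every nonexpansive mapping [12].

Our purpose is to obtain exact factorizations with no added variables and to find their length. For Lipschitz analytic $A$, the optimal length on bounded sets is $\max\{d,3\}$ (Theorem 2.1). So, unlike Ballantine's number, it grows with the dimension. Theorems 2.2 and 2.3 treat smooth operators and mappings that are not monotone.

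Three ideas are borrowed. Triangular mappings are limits of gradient mappings for degenerating metrics [8]. Weighted supremum norms let an integration make up for a lost derivative [13]. Invariance under translations yields regularity [10].

We use the following lemmas.

**Lemma 1.1** [4]. *Every real square matrix with positive determinant is a product of five positive definite matrices.*

**Lemma 1.2** [7, Chapter III]. *Let $\omega_1,\dots,\omega_N$ be closed real analytic 2-forms near $0\in\mathbb R^n$. Let $p_1,\dots,p_d$ be independent vectors with $\omega_k(p_i,p_j)=0$ at $0$ for all $i,j,k$. Suppose that the $N(d-1)$ covectors $\omega_k(p_i,\cdot)$, $i<d$, are independent at $0$. Then all $\omega_k$ vanish on some analytic $d$-dimensional submanifold through $0$ tangent to $p_1,\dots,p_d$.*

This is a case of the Cartan–Kähler theorem: independence persists under perturbation, so the flag spanned by the $p_i$ is regular.

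**Lemma 1.3.** *Let $B$ be an open ball and $2B$ the concentric ball of twice the radius. If $\Phi$ is smooth and $0<aI\le D^2\Phi\le bI$ on $2B$, then $\nabla\Phi$ agrees on $B$ with a step whose derivative lies between $aI$ and $c_dbI$, where $c_d$ depends only on $d$.*

**Proof.** We may assume that $B$ is the unit ball and that $\Phi(0)=0$, $\nabla\Phi(0)=0$. Take a smooth $\chi$, compactly supported in $2B$, with $\chi=1$ for $|y|\le3/2$. Take a smooth convex radial function $\vartheta$ that vanishes on $B$ and has bounded Hessian, with $D^2\vartheta\ge I$ for $|y|\ge3/2$. The Hessian of $\chi\Phi$ has norm at most $cb$, where $c=c(d)$. The potential $\chi\Phi+(c+1)b\vartheta$ has the required properties. □

**Lemma 1.4.** (1) *Let $G_k=E_k\nabla\Phi_k$, $1\le k\le m$, where $E_k$ is positive definite and $\nabla\Phi_k$ is a step. Put*
$$L_0=I,\qquad L_k=L_{k-1}^{-T}E_k^{-1},\qquad\text{so that}\quad L_m=\cdots E_{m-2}^{-1}E_{m-1}E_m^{-1}.\tag{1.2}$$
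*Then $L_mG_m\cdots G_1$ is the product of the $m$ steps $L_kG_kL_{k-1}^{-1}$.*

(2) *If steps $S_1,\dots,S_m$ have Lipschitz constants $b_k$ with $\prod b_k<1$, then $S_m\cdots S_1$ is a product of $m$ proximal steps.*

**Proof.** For (1), note that $L_kG_kL_{k-1}^{-1}=\nabla(\Phi_k\circ L_{k-1}^{-1})$. For (2), put $\gamma=(\prod b_k)^{1/m}$, $\lambda_0=1$ and $\lambda_k=\lambda_{k-1}\gamma/b_k$. Then $\lambda_m=1$, and the steps $\lambda_kS_k(\cdot/\lambda_{k-1})$ have Lipschitz constant $\gamma$. □

**Lemma 1.5.** *Let $f=(f_1,\dots,f_d):H\to H$ be smooth and $\mu$-strongly monotone. Then the mappings*
$$P_k(x)=(f_1(x),\dots,f_k(x),x_{k+1},\dots,x_d),\qquad0\le k\le d,$$
*are diffeomorphisms of $H$, and for $k\ge1$*
$$P_kP_{k-1}^{-1}(y)=y+v_k(y)e_k,\qquad1+\partial_kv_k>0.\tag{1.3}$$
*The field $X_k=(DP_{k-1})^{-1}e_k$ has components $X_{k,k}=1$ and $X_{k,j}=0$ for $j>k$. If $f$ is $\ell$-Lipschitz, its other components are bounded by $\ell/\mu$.*

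**Proof.** For fixed $x_{k+1},\dots,x_d$, the mapping $(f_1,\dots,f_k)$ of the first $k$ variables is continuous and strongly monotone, hence bijective. Its derivative is the leading $k\times k$ block of $Df$. This block has positive determinant, and its inverse has norm at most $1/\mu$. The assertions follow from the block triangular form of $DP_k$. □

**Lemma 1.6.** *Let $E_1,\dots,E_m$ be positive definite, and suppose that*
$$E_1\xi,\dots,E_m\xi\ \text{ span }H\text{ for every }\xi\ne0.\tag{1.4}$$
*Fix a period cube and an integer $\sigma>d/2+1$. If $v:H\to H$ is smooth, periodic and sufficiently small in the Sobolev norm $\|\cdot\|_\sigma$, then $I+v=G_m\cdots G_1$, where $G_k=E_k\nabla\Phi_k$, each $\nabla\Phi_k$ is a step, and $\sup|DG_k-I|=O(\|v\|_\sigma)$.*

**Proof.** A constant can be absorbed in $G_m$. So assume that $v$ belongs to the space $\mathcal X$ of periodic fields of Sobolev class $\sigma$ with mean zero. By (1.4), the Fourier multipliers
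$$R_k(\xi)=\xi\xi^TE_k\Big(\sum_lE_l\xi\xi^TE_l\Big)^{-1}$$
are bounded on $\mathcal X$. Their ranges consist of gradients, and $\sum_kE_kR_k=I$.

Let $\Pi$ be the orthogonal projection onto divergence-free fields of mean zero. For $a=(a_1,\dots,a_m)\in\mathcal X^m$, put
$$w_k=\sum_{l\le k}E_la_l,\qquad Q_k(a)=\Pi\big((Dw_{k-1})^Ta_k\big).$$
The curl of $(Dw_{k-1})^Ta_k$ has entries $\langle\partial_jw_{k-1},\partial_ia_k\rangle-\langle\partial_iw_{k-1},\partial_ja_k\rangle$. Since the Sobolev space of order $\sigma-1$ is an algebra, $Q_k:\mathcal X^m\to\mathcal X$ is a bounded quadratic mapping. By the implicit function theorem, the system
$$a_k+Q_k(a)=R_k\Big(v+\sum_lE_lQ_l(a)\Big),\qquad1\le k\le m,\tag{1.5}$$
has a unique small solution for small $v$, and it depends smoothly on $v$. By uniqueness, the solution operator commutes with translations. The mapping $y\mapsto v(\cdot+y)$ is smooth into $\mathcal X$, so $y\mapsto a(\cdot+y)$ is smooth into $\mathcal X^m$. Hence $a$ is smooth.

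Multiplying (1.5) by $E_k$ and summing gives $w_m=v$. The mappings $F_k=I+w_k$ are diffeomorphisms $C^1$-close to $I$. Applying $\Pi$ to (1.5) shows that $(DF_{k-1})^Ta_k$ is curl-free, and thus equals some $\nabla\psi_k$ on $H$. Therefore $G_k=F_kF_{k-1}^{-1}$ equals $E_k\nabla\Phi_k$, where
$$\Phi_k(y)=\tfrac12\langle E_k^{-1}y,y\rangle+\psi_k(F_{k-1}^{-1}y).\tag{1.6}$$
Finally, $D^2\Phi_k=E_k^{-1}DG_k$ is uniformly close to $E_k^{-1}$. □

Condition (1.4) can be met with $m=2d-1$. Let $n_j$ be the unit vector along $(1,j,\dots,j^{d-1})$, $1\le j\le2d-1$. Any $d$ of these vectors are independent, so the vectors $\langle n_j,\xi\rangle n_j$ span $H$ whenever $\xi\neq0$. By compactness of the unit sphere, the matrices $E_j=n_jn_j^T+tI$ satisfy (1.4) for small $t>0$.

## 2. Main results

We begin with the case in which the number of steps can be determined exactly.

**Theorem 2.1.** *Let $N=\max\{d,3\}$, let $A:H\to H$ be monotone, Lipschitz and real analytic, and let $T_r=(I+rA)^{-1}$.*

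(i) *For every $r>0$ and every bounded set, $T_r$ agrees on that set with a product of $N$ minimization steps.*

(ii) *If $A$ is strongly monotone, then for all sufficiently large $r$ the mapping $T_r$ agrees on $\{|x|\le r\}$ with a product of $N$ proximal steps.*

(iii) *There is a strongly monotone, Lipschitz, real analytic $A$ such that no $T_r$ agrees on any nonempty open set with a product of $N-1$ minimization steps.*

**Proof.** The argument has seven parts.

**(I)** We reduce (i) and (ii) to the following claim.

*Let $f:H\to H$ be strongly monotone, Lipschitz and real analytic, and let $K$ be compact. There are $\delta,b>0$ such that, for each $t\in[0,\delta]$, the mapping $f^t=f+tI$ agrees on $K$ with a product of $N$ steps whose derivatives lie between $b^{-1}I$ and $bI$.*

For (i), apply the claim with $t=0$ to $f=I+rA$, on a compact set containing the image of the given set under $T_r$. Then invert the steps.

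For (ii), let $A$ be $\mu$-strongly monotone. We have $T_rx=(A+r^{-1}I)^{-1}(x/r)$, and $|T_rx|\le(1+|A0|)/\mu$ when $|x|\le r$. Apply the claim to $f=A$ on the ball of radius $(1+|A0|)/\mu$. For $r\ge1/\delta$, this represents $T_r$ on $\{|x|\le r\}$ by $N$ steps whose Lipschitz constants have product at most $b^N/r$. For large $r$, Lemma 1.4(2) applies.

To prove the claim, we shall perturb the $d$ mappings (1.3) into gradient mappings for suitable diagonal metrics, while keeping their product equal to $f^t$.

**(II)** We construct a complex domain. Use the notation of Lemma 1.5, and put $\Lambda_j=(8\ell/\mu)^j$. Then $\Lambda_j\ge1$, and on $H$
$$\sum_{j\ne k}\Lambda_j|X_{k,j}|\le\Lambda_k/4.$$
For $z\in\mathbb C^d$, write
$$s(z)=\sum_j\Lambda_j|\operatorname{Re}z_j|,\qquad\tau(z)=\sum_j\Lambda_j|\operatorname{Im}z_j|.$$
Let $K'$ be the closed 1-neighbourhood of $K$. Let $B$ be an open ball about $0$ containing the closed 1-neighbourhoods of all the sets $P_k(K')$. Choose $R$ so that $U=\{x\in H:s(x)<R\}$ contains all the sets $P_k^{-1}(\overline{3B})$.

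For small $\eta_0>0$, the mapping $f$ is holomorphic near the compact set $\{s\le R,\ \tau\le\eta_0\}$, and every $P_k$ is biholomorphic near it. In particular, every $P_k$ is bi-Lipschitz on it. Since $X_k$ is real at real points, we may also assume that on this set
$$\sum_{j\ne k}\Lambda_j|\operatorname{Re}X_{k,j}|\le\Lambda_k/3,\qquad\sum_j\Lambda_j|\operatorname{Im}X_{k,j}|\le C_0\tau\tag{2.1}$$
for some constant $C_0$. Choose $\eta>0$ with
$$\eta R\le\eta_0,\qquad\frac1{2\eta}\ge\frac14+(C_0\eta_0+1)(1+2C_0R),\tag{2.2}$$
and define
$$W=\eta^{-1}e^{2C_0s},\qquad\rho=R-s-W\tau,\qquad\Omega=\{z\in\mathbb C^d:\rho(z)>0\}.$$
Then $\Omega\cap H=U$, and (2.1) holds on $\Omega$. From now on, $C$ denotes constants that depend only on the choices made so far.

The domain $\Omega$ has two properties that we need. First, it is the image of the convex set $\{s+\tau<R\}$ under the bi-Lipschitz mapping $x+iy\mapsto x+iy/W(x)$. Hence a holomorphic $g$ on $\Omega$ has Lipschitz constant at most $C\sup|Dg|$. Second, $\rho$ is Lipschitz near $\overline\Omega$. Cauchy's estimate on balls of radius comparable to $\rho$ therefore gives
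$$|g|\le\rho^{-1/2}\ \text{on }\Omega\quad\Longrightarrow\quad|Dg|\le C\rho^{-3/2}\ \text{on }\Omega.\tag{2.3}$$

**(III)** We introduce the unknowns. For holomorphic $g$, put
$$\|g\|=\sup_\Omega\big(|g|+|Dg|+\rho^{1/2}|D^2g|\big).$$
Let $\mathcal K$ be the set of families $u=(u_{kj})_{k\ne j}$, $1\le k,j\le d$, of holomorphic functions on $\Omega$ that are real on $U$ and satisfy $\|u_{kj}\|\le\delta$. Here $\delta>0$ is small, and will be decreased finitely many times. The set $\mathcal K$ is convex. By Montel's theorem, it is compact for locally uniform convergence.

Fix $t\in[0,\delta]$. For $u\in\mathcal K$, define $F_0,\dots,F_d:\Omega\to\mathbb C^d$ by
$$F_{l,j}(z)=\begin{cases}z_j-\sum_{l<k<j}u_{kj}(z),&l<j,\\[2pt] f_j^t(F_0(z))-\sum_{k>l}u_{kj}(z),&l\ge j.\end{cases}$$
The first line alone defines $F_0$. By construction,
$$F_d=f^t\circ F_0,\qquad F_{k-1,k}=z_k,\qquad F_{k,j}-F_{k-1,j}=u_{kj}\quad(j\ne k).\tag{2.4}$$
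The chain rule gives $\|F_l-P_l\|\le C\delta$. By the first property of $\Omega$, for small $\delta$ each $F_l$ is injective and $|(DF_l)^{-1}|\le C$.

**(IV)** We show that integration along one coordinate line recovers a full derivative. Fix $k$ and use $y=F_{k-1}(z)$ as coordinates on $\Omega$. Write $D_j$ for $\partial/\partial y_j$. Thus $D_k$ is differentiation along $Y=(DF_{k-1})^{-1}e_k$. We have $Y_k=1$ by (2.4), and $|Y-X_k|\le C\delta$. For small $\delta$, (2.1) gives
$$\sum_{j\ne k}\Lambda_j|\operatorname{Re}Y_j|\le\Lambda_k/2,\qquad J:=\sum_j\Lambda_j|\operatorname{Im}Y_j|\le C_0\tau+C\delta\le C_0\eta_0+1.$$

Given $\zeta\in\Omega$, solve $\dot z(\theta)=\zeta_kY(z(\theta))$ backwards from $z(1)=\zeta$. Along the solution, $z_k=y_k=\theta\zeta_k$, while the other coordinates $y_j$ stay constant. Put $p=|\operatorname{Re}\zeta_k|$ and $q=|\operatorname{Im}\zeta_k|$. For almost all $\theta>0$ at which the solution exists,
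$$\dot s\ge p/2-qJ,\qquad\dot\tau\ge q/2-pJ.$$
Consequently,
$$\begin{aligned}-\dot\rho&=(1+2C_0W\tau)\dot s+W\dot\tau\\&\ge p\big(\tfrac12+C_0W\tau-WJ\big)+q\big(\tfrac12W-J(1+2C_0W\tau)\big).\end{aligned}$$
The coefficient of $p$ is at least $\frac12-C\delta W$. This is at least $\frac14$ for small $\delta$, since $W$ is bounded on $\Omega$. The coefficient of $q$ is at least $\frac14$ by (2.2), since $W\ge1/\eta$ and $W\tau<R$. So the solution stays in the compact set $\{\rho\ge\rho(\zeta)\}$, exists on $[0,1]$, and satisfies
$$\rho(z(\theta))\ge\rho(\zeta)+(1-\theta)|\zeta_k|/4.\tag{2.5}$$

For holomorphic $g$, we can therefore define
$$\mathcal Ig(\zeta)=\zeta_k\int_0^1g(z(\theta))\,d\theta.$$
In the coordinates $y$, this is the primitive of $g$ with respect to $y_k$ that vanishes at $y_k=0$. It is holomorphic, $D_k\mathcal Ig=g$, and $D_j\mathcal Ig=\mathcal ID_jg$ for $j\ne k$. By (2.5),
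$$|g|\le\rho^{-1/2}\ \Rightarrow\ |\mathcal Ig|\le C,\qquad\quad|g|\le\rho^{-3/2}\ \Rightarrow\ |\mathcal Ig|\le8\rho^{-1/2}.\tag{2.6}$$

Put $V_k=F_{k,k}-z_k$ and $\psi_k=\mathcal IV_k$. Since $\|V_k\|\le C$, the chain rule and (2.3) bound the $y$-derivatives of $V_k$ of orders $1,2,3$ by $C$, $C\rho^{-1/2}$, $C\rho^{-3/2}$ respectively. A $y$-derivative of $\psi_k$ of order $n$ is either a derivative of $V_k$ of order $n-1$, or $\mathcal I$ applied to one of order $n$. By (2.6), the $y$-derivatives of $\psi_k$ of orders $1,2,3$ are bounded by $C$, $C$, $C\rho^{-1/2}$. Returning to the coordinates $z$, we obtain
$$\|D_j\psi_k\|\le C_1\qquad(1\le j\le d),\tag{2.7}$$
with $C_1$ independent of $u$ and $t$.

**(V)** We solve for $u$. Choose integers $m_{kj}$ with $m_{kk}=0$ and $m_{kj}\ge1$ for $j\ne k$. If $d\ge3$, we also require that
$$\sum_k(-1)^{k+1}m_{kj}\ \text{ does not depend on }j.\tag{2.8}$$
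This is possible because for each $j$ there is an odd index $k\in\{1,3\}$ with $k\ne j$, and the corresponding $m_{kj}$ may be increased freely. For $0<\varepsilon\le\min\{1,\delta/C_1\}$, put
$$E_k=\operatorname{diag}(\varepsilon^{m_{k1}},\dots,\varepsilon^{m_{kd}}),\qquad\Gamma(u)_{kj}=\varepsilon^{m_{kj}}D_j\psi_k\quad(j\ne k).$$
The curves in (IV) are real when $\zeta$ is real. Together with (2.7), this shows that $\Gamma$ maps $\mathcal K$ into itself.

To see that $\Gamma$ is continuous, let $u^n\to u$ in $\mathcal K$ and fix $\zeta$. The corresponding curves all lie in $\{\rho\ge\rho(\zeta)\}$. Near this compact set, the fields $Y$ and the functions $D_jV_k$ converge uniformly. Hence $\Gamma(u^n)(\zeta)\to\Gamma(u)(\zeta)$, and compactness of $\mathcal K$ makes the convergence locally uniform.

By the Schauder–Tychonoff theorem, $\Gamma$ has a fixed point. For this fixed point, define $\Phi_k$ on $F_{k-1}(U)$ by formula (1.6). From (2.4) and $D_k\psi_k=V_k$, we get
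$$F_k=(E_k\nabla\Phi_k)\circ F_{k-1}\quad\text{on }U.\tag{2.9}$$

**(VI)** We verify convexity and count the steps. The $(k,k)$ entry of $D^2\Phi_k$ at $F_{k-1}(x)$ is
$$D_kF_{k,k}(x)=(1+\partial_kv_k)(P_{k-1}x)+O(\delta).$$
By (1.3), for small $\delta$ this is at least some $c>0$ throughout $U$. The entries of $D^2\Phi_k-E_k^{-1}$ are bounded by $C$. If $\xi'$ denotes $\xi$ without its $k$-th coordinate, then
$$\langle D^2\Phi_k\,\xi,\xi\rangle\ge c\xi_k^2-2C|\xi_k||\xi'|+(\varepsilon^{-1}-C)|\xi'|^2.$$
Fix $\delta$ so small that also $|F_l-P_l|\le1$ for all $l$. Then fix $\varepsilon$ so small that the last quadratic form is positive definite. The Hessians of the $\Phi_k$ now have positive upper and lower bounds independent of $t$.

The mapping $F_lP_l^{-1}$ moves points of $\overline{3B}$ by at most $1$. By Brouwer's theorem, each point of $2B$ is the image of a point at distance at most $1$ from it. In particular, $F_l(U)\supset2B$, and every $x\in K$ equals $F_0(\zeta)$ for some $\zeta\in K'$. All the points $F_l(\zeta)$ then lie in $B$.

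By Lemma 1.3, we may replace each $\nabla\Phi_k$ by a step agreeing with it on $B$. Writing $G_k=E_k\nabla\Phi_k$, we conclude from (2.4) and (2.9) that
$$f^t=G_d\cdots G_1\quad\text{on }K.$$
By Lemma 1.4(1), the right side is a product of $d$ steps followed by the positive diagonal matrix $L_d^{-1}$. If $d\ge3$, this matrix is scalar by (2.8) and can be absorbed in the last step. If $d=2$, it is a third step. All bounds are independent of $t$. This proves the claim, and hence (i) and (ii).

**(VII)** It remains to prove (iii). Since inverses of steps are steps, we may consider $I+rA$ instead of $T_r$.

If $d=2$, take $A(x_1,x_2)=(x_1-x_2,\ x_1+x_2)$. The eigenvalues of $I+rA$ are not real, whereas those of a product of two positive definite matrices are real. The chain rule gives the assertion.

Let $d\ge3$. Let $\mathcal P$ be the space of polynomial mappings $Q:H\to H$ of degree at most $n$, and put
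$$A_Qx=x+e^{-|x|^2}Q(x).$$
For small $Q$, this operator is strongly monotone, Lipschitz and analytic. For each $r>0$ and $x_0\in H$, the Taylor coefficients of $I+rA_Q$ at $x_0$ up to order $n$ are an invertible affine function of $Q$. The inverse depends smoothly on $(r,x_0)$.

Suppose that $I+rA_Q$ is a product of $d-1$ steps near $x_0$. Then these coefficients are fixed polynomials in the Taylor coefficients, up to order $n+1$, of the $d-1$ potentials at the successive intermediate points. Hence $Q$ lies in the range of one fixed smooth mapping of
$$1+d+(d-1)\binom{n+1+d}{d}$$
real variables. For large $n$, this number is less than $\dim\mathcal P=d\binom{n+d}{d}$, so the range has measure zero. Any small $Q$ outside it proves (iii). □

Without analyticity or a Lipschitz condition, a number of steps linear in $d$ still suffices.

**Theorem 2.2.** *Let $A:H\to H$ be smooth and monotone, and let $r>0$. On every bounded set, $T_r$ agrees with a product of $3d+4$ minimization steps.*

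**Proof.** As in (I), it is enough to factor $f=I+rA$ on a compact set $K$. Take $K'$ and $B$ as in (II), $E_k$ as in (V), and $v_k$ as in (1.3). Put
$$\Phi_k(y)=\tfrac12\langle E_k^{-1}y,y\rangle+\int_0^{y_k}v_k(y_1,\dots,\theta,\dots,y_d)\,d\theta,\qquad G_k=E_k\nabla\Phi_k,$$
where $\theta$ occupies the $k$-th place. As $\varepsilon\to0$, we have $G_k\to P_kP_{k-1}^{-1}$, with all derivatives, uniformly on compact sets. So $f^{-1}G_d\cdots G_1\to I$ in the same sense.

Multiply $f^{-1}G_d\cdots G_1-I$ by a fixed cut-off function equal to $1$ on $K'$. Extend the result periodically from a fixed large cube, and add $I$. For small $\varepsilon$, this gives a diffeomorphism $h$ such that $h^{-1}-I$ is periodic and tends to zero with all derivatives. In particular, $h^{-1}(K)\subset K'$, and therefore
$$f=G_d\cdots G_1h^{-1}\quad\text{on }K.$$

For small $\varepsilon$, the partial products of the $G_k$ map $K'$ into $B$, and each $\Phi_k$ is strongly convex on $2B$, as in (VI). So Lemma 1.3 lets us replace the $\nabla\Phi_k$ by steps. Lemma 1.6 factors $h^{-1}$ into $2d-1$ further mappings of the form $E\nabla\Phi$. By Lemma 1.4(1), $f$ is on $K$ a product of $3d-1$ steps and a matrix with positive determinant. Lemma 1.1 accounts for this matrix with five more steps. □

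The same tools give nonlinear versions of Ballantine's theorem, in which monotonicity is not assumed.

**Theorem 2.3.** *Let $f$ be a smooth mapping from an open subset of $H$ into $H$.*

(i) *On a closed ball in its domain, $f$ is a finite product of minimization steps if and only if $f$ is injective and $\det Df>0$ on that ball.*

(ii) *If $f$ is real analytic and $\det Df(x_0)>0$, then near $x_0$ it is a product of $\max\{d,9\}$ minimization steps. For $d\ge9$, this number is optimal.*

(iii) *Near $x_0$, $f$ is a finite product of proximal steps if and only if $Df(x_0)$ is a finite product of symmetric matrices with spectra in $(0,1)$. Empty products are excluded here.*

**Proof.** By translation, we may assume that $x_0$, or the centre of the ball, is $0$, and that $f(0)=0$. Write $X=Df(0)$, $f_t(x)=f(tx)/t$ for $t>0$, and $f_0=X$.

(i) Necessity is clear. Conversely, $(f_t)_{0\le t\le1}$ is a smooth isotopy of embeddings of the ball. By the isotopy extension theorem [11, Chapter 8], $f_t=h_tX$ on the ball, where $(h_t)$ is a smooth family of diffeomorphisms with $h_0=I$, all equal to $I$ outside one compact set. Extend $h_t-I$ periodically from a sufficiently large cube. For a fine partition of $[0,1]$, Lemma 1.6 applies to every $h_{t_{i+1}}h_{t_i}^{-1}$. Lemmas 1.4(1) and 1.1 finish the proof.

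(ii) Put $N=\max\{d,9\}$, $\xi=(1,\dots,1)$ and $Z=\operatorname{diag}(1,\dots,d)$. We first find positive definite $E_1,\dots,E_N$ such that, with the notation (1.2),
$$L_N=X,\qquad E_1\xi,\dots,E_N\xi\ \text{ span }H.\tag{2.10}$$
Take the last four matrices to be $Z,Z^2,Z^3,Z^4$. Since $N-4\ge5$, Lemma 1.1 lets us choose the others so that $L_N=X$.

Let $e=e_i-e_j$, $i\ne j$. Varying the last four matrices, one at a time, in the direction $ee^T$ leaves their values at $\xi$ unchanged. Up to sign, the resulting derivatives of their alternating product $E_{N-3}E_{N-2}^{-1}E_{N-1}E_N^{-1}$ are
$$e(Z^{-3}e)^T,\quad(Z^{-1}e)(Z^{-3}e)^T,\quad(Z^{-1}e)(Z^{-4}e)^T,\quad(Z^{-2}e)(Z^{-4}e)^T.$$
These span all matrices supported on the rows and columns $i,j$. By the implicit function theorem, any small change of $E_1,\dots,E_{N-4}$ can therefore be compensated by the last four matrices, keeping both $L_N$ and the last four vectors $E_k\xi$ fixed. Those four vectors span a space of dimension $\min\{4,d\}$. The other $N-4$ vectors can be perturbed freely, and $N\ge d$. Thus (2.10) can be achieved.

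On a neighbourhood of $0$ in $H^N$, use coordinates $y_0,\dots,y_{N-1}$, put $y_N=f(y_0)$, and consider
$$\omega_k=\sum_idy_{k,i}\wedge dy_{k-1,i},\qquad1\le k\le N.$$
Since $L_{k-1}^TL_k=E_k^{-1}$ is symmetric, these forms vanish at $0$ on the plane of vectors $p(x)=(L_0x,\dots,L_{N-1}x)$.

Consider tangent vectors $w=(L_k\beta_k)_{0\le k<N}$ with $\beta_0=0$, and set $\beta_N=0$. They form a space of dimension $(N-1)d$, and
$$\omega_k(p(x),w)=\langle x,E_k^{-1}(\beta_{k-1}-\beta_k)\rangle.$$
These numbers vanish for all $k$ and all $x\perp\xi$ exactly when $\beta_k-\beta_{k-1}=c_kE_k\xi$ with $\sum c_kE_k\xi=0$. By (2.10), such $w$ form a space of dimension $N-d$. The covectors $\omega_k(p(x),\cdot)$, $x\perp\xi$, therefore have the full rank
$$(N-1)d-(N-d)=N(d-1).$$

Lemma 1.2 gives an integral manifold. Locally it is a graph $y_k=F_k(x)$, with $F_0=I$, $F_N=f$ and $DF_k(0)=L_k$. The equation $\omega_k=0$ says that $F_kF_{k-1}^{-1}$ is locally a gradient. Its derivative at $0$ is the positive definite matrix $L_{k-1}^{-T}E_k^{-1}L_{k-1}^{-1}$, so by Lemma 1.3 it agrees near $0$ with a step. Optimality for $d\ge9$ follows from Theorem 2.1(iii).

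(iii) Necessity follows from the chain rule. Conversely, let $X=X_n\cdots X_1$ with $0<X_i<I$, and choose $\gamma>0$ such that
$$(1+2\gamma)^{4d}\prod_i|X_i|<1.$$
List the $2d$ matrices $I$ and $I+\gamma n_jn_j^T$, each twice in succession. This list satisfies (1.4). In (1.2), it gives $L_k=I$ for even $k$ and $L_k=E_k^{-1}$ for odd $k$.

As $t\to0$, we have $X^{-1}f_t\to I$ with all derivatives on compact sets. Cut off and periodize as in Theorem 2.2. For small $t$, Lemmas 1.6 and 1.4(1) then express $X^{-1}f_t$ near $0$ as a product of $4d$ steps, each with Lipschitz constant at most $1+2\gamma$. Conjugation by a dilation gives the same for $X^{-1}f$. Append the factors $X_i$ and apply Lemma 1.4(2). □

**Remark 2.4.** Let $A$ be as in Theorem 2.1(ii), and let $h$ be a contraction. Consider the viscosity scheme of [14, Theorem 2.3] with a constant parameter:
$$u_n=T_rx_n,\qquad x_{n+1}=\alpha_nh(u_n)+(1-\alpha_n)u_n.$$
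For $x_0$ in a given bounded set, the iterates are bounded independently of $r$ [14, proof of Theorem 2.1, (II)]. So, for each large $r$, there are fixed smooth convex functions $g_1,\dots,g_N$, $N=\max\{d,3\}$, such that
$$u_n=\operatorname{prox}_{g_N}\cdots\operatorname{prox}_{g_1}x_n$$
for all $n$ and all such $x_0$. The equilibrium scheme thus coincides, iterate by iterate, with a viscosity scheme for cyclic convex minimization.

**Remark 2.5.** Minimization steps cannot be replaced by proximal steps in Theorem 2.1(i). If $X$ is a product of matrices $0<X_i\le I$, then
$$|I-X|\le\sum_i|I-X_i|\le-\log\det X.$$
This fails for $X=T_{1/2}$ when $A$ is the rotation of the plane through a right angle.

Also, for $d=2$ there is no uniform bound on the length in Theorem 2.3(i). Each step turns the difference of two points through an angle less than $\pi/2$. Following these angles continuously for the pairs $(x,0)$, $0<x\le1$, shows that the twist $z\mapsto ze^{2\pi in|z|^2}$ of the unit disc needs at least $2n$ steps.

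**Remark 2.6.** These are existence results for unconstrained problems in finite dimensions, and no computational saving is claimed. The lower bound in Theorem 2.1(iii) concerns smooth factors. For operators that are smooth but not analytic, we have only placed the optimal length between $\max\{d,3\}$ and $3d+4$.
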